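\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\val}{\mathrm{val}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{\sf A Short Proof of the Sum of Squares Characterization of Robust Global Solutions of Bilevel Polynomial Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chuong and Jeyakumar showed that sums of squares characterize the robust global solutions of a bilevel program with a coercive polynomial objective and box-uncertain linear constraints, under a Slater condition at the lower level. Their proof combines a generalized Farkas lemma for semi-infinite systems with Putinar's Positivstellensatz. We prove the same theorem, with the same certificate, without quoting either result. One separating hyperplane gives the lower level multipliers. One polynomial identity, applied to the objective and then to each coordinate, shows that the best certified lower bound is attained at a feasible point. The only quoted results are the separation theorem in finite dimensions and the Krivine--Stengle theorem for a single inequality, which serves to bound the variables. Convergence of the semidefinite relaxations follows at once, and the proof also covers ball uncertainty.

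\medskip
{\bf Key words.} Bilevel programming, robust optimization, sums of squares, quadratic modules.
\end{abstract}

\section{Introduction}

In a bilevel program, a leader chooses $x$ knowing that a follower will reply with a solution $y$ of a second optimization problem. When the constraint data are only known to lie in given sets, robust optimization \cite{BEN} asks both players to satisfy their constraints for all such data. This and other models of uncertainty in bilevel problems are surveyed in \cite{BLS}.

\medskip
We consider the robust bilevel program introduced by Chuong and Jeyakumar \cite{CJ}:
\begin{equation}\label{RP}\tag{RP}
\begin{aligned}
\min_{(x,y)\in\R^m\times\R^n}\quad & f(x,y)\\
\text{subject to}\quad & \tilde a^\top x+\tilde b^\top y\le\tilde c,\quad \forall(\tilde a,\tilde b,\tilde c)\in\widetilde U_i,\ i=1,\ldots,l,\\
& y\in Y(x).
\end{aligned}
\end{equation}
Here $f$ is a polynomial, each $\widetilde U_i\subset\R^{m+n+1}$ is a product of compact intervals, and $Y(x)$ is the solution set of a robust linear program, written out in Section~2. The main theorem of \cite{CJ}, Theorem~3.4 there, assumes that $f$ is coercive and that the lower level satisfies a Slater condition. It states that a feasible point $(\bar x,\bar y)$ is optimal exactly when $f-f(\bar x,\bar y)+\epsilon$ has a certain sum of squares representation for every $\epsilon>0$.

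\medskip
The proof in \cite{CJ} starts from the semi-infinite Farkas lemma, shows that two cones are closed, and derives a dual condition in linear matrix inequalities. It then writes the box as a spectrahedron, normalizes the multipliers, and shows separately that the multiplier of the lower level objective cannot vanish. The certificate itself comes from Putinar's theorem \cite{Put}. Two features of the certificate appear in earlier work without uncertainty: multipliers on the unit sphere \cite[Proposition~3.2]{JLLP}, and the extra constraint $f\le\kappa$ \cite{JLL,JPL}.

\medskip
We keep the certificate and simplify both halves of the proof.

\begin{itemize}
\item {\bf Lower level multipliers from one hyperplane.}
The conditions on the multiplier say precisely that it separates an affine subspace from an explicit open cone. The classical argument for convex theorems of the alternative \cite{FGH} therefore applies directly. No closedness has to be proved, no matrix inequalities occur, and a vanishing multiplier is not a separate case.

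\item {\bf The certificate from one identity.}
Let $c$ be the supremum of the lower bounds for a polynomial $p$ that a proper archimedean quadratic module certifies. We show that the module stays proper when the equation $p=c$ is added. Adding such an equation for $f$, and then for each coordinate, leaves a single point, and that point is a minimizer. This reproves Putinar's theorem without the spectral theorem \cite{Put}, maximal quadratic modules \cite{Jac,Mar}, or P\'olya's theorem \cite{Sch}. The identity is adapted from one in Marshall's proof of Jacobi's representation theorem \cite[Section~5.4]{Mar}. We are not aware of an earlier use of it coordinate by coordinate. The preliminary bound on the variables is obtained by the argument of Berr and W\"ormann \cite{BW}.

\item {\bf Existence and convergence from the same step.}
Since the argument produces a minimizer, it also gives \cite[Theorem~4.1]{CJ}: the optimal value is attained and is the limit of the values of the semidefinite relaxations.
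\end{itemize}

Section~2 treats the lower level. Section~3 proves the main theorem, and Section~4 deduces the convergence of the relaxations. The Appendix extends both results to ball uncertainty, for which \cite{CJ} characterizes the feasible points.

\section{Lower Level LPs \& a Separating Hyperplane}

This section characterizes the follower's robust solutions. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we use the following standard fact.

\begin{Lemma}\label{sep}{\rm (Separation theorem \cite[Theorem~11.3]{Roc})}
If $O$ and $A$ are disjoint nonempty convex subsets of a Euclidean space, then some unit vector $\mu$ satisfies $\sup_{v\in O}\langle\mu,v\rangle\le\inf_{v\in A}\langle\mu,v\rangle$.
\end{Lemma}

Let $V:=[-\gamma_1,\gamma_1]\times\cdots\times[-\gamma_s,\gamma_s]$ with all $\gamma_i>0$. Fix $c_0,c_j\in\R^m$, $d_0,a_j^i\in\R^n$ and $b_j^i\in\R$ for $j=1,\ldots,q$ and $i=0,\ldots,s$. For $x\in\R^m$, let $Y(x)$ be the set of minimizers of $c_0^\top x+d_0^\top z$ over those $z\in\R^n$ that satisfy
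\begin{equation}\label{lower}
c_j^\top x+\Big(a_j^0+\sum_{i=1}^su^ia_j^i\Big)^{\!\top}z\le b_j^0+\sum_{i=1}^su^ib_j^i,\quad\forall u\in V,\ j=1,\ldots,q.
\end{equation}
Such a $z$ is called {\it feasible at $x$}, and it is {\it strictly feasible at $x$} if all these inequalities are strict. Put
\[
r_j(x,z):=c_j^\top x+(a_j^0)^\top z-b_j^0,\qquad r_j^i(z):=(a_j^i)^\top z-b_j^i\quad(i=1,\ldots,s).
\]
Taking the maximum over $u\in V$ turns \eqref{lower} into
\begin{equation}\label{worst}
r_j(x,z)+\sum_{i=1}^s\gamma_i|r_j^i(z)|\le0,\quad j=1,\ldots,q,
\end{equation}
and likewise for strict inequalities.

\medskip
Vectors of $\R^{1+q+qs}$ are written $\mu=(\mu_0,(\mu_j),(\mu_j^i))$, where $1\le j\le q$ and $1\le i\le s$. Define
\begin{align*}
Q&:=\{\mu\mid\mu_0\ge0,\ \mu_j\ge0,\ |\mu_j^i|\le\gamma_i\mu_j\ \text{ for all }i,j\},\\
h(\mu)&:=\mu_0d_0+\sum_{j=1}^q\Big(\mu_ja_j^0+\sum_{i=1}^s\mu_j^ia_j^i\Big)\in\R^n,\\
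g_*(x,y,\mu)&:=-\mu_0d_0^\top y-\sum_{j=1}^q\Big(\mu_jb_j^0-\mu_jc_j^\top x+\sum_{i=1}^s\mu_j^ib_j^i\Big).
\end{align*}

\begin{Theorem}\label{LL}{\bf (Multipliers for robust lower level solutions)}
Suppose that some point is strictly feasible at $x$, and let $y$ be feasible at $x$. Then $y\in Y(x)$ if and only if there is a unit vector $\mu\in Q$ with $h(\mu)=0$ and $g_*(x,y,\mu)\ge0$.
\end{Theorem}

\noindent{\bf Proof.} Consider the affine map and the nonempty open convex cone
\begin{align*}
\Phi(z)&:=\big(d_0^\top(z-y),\,(r_j(x,z)),\,(r_j^i(z))\big)\in\R^{1+q+qs},\\
O&:=\Big\{v\in\R^{1+q+qs}\;\Big|\; v_0<0,\ v_j+\sum_{i=1}^s\gamma_i|v_j^i|<0\ \text{ for all }j\Big\}.
\end{align*}
In the standard basis, the closure of $O$ is generated by the vectors $-e_0$, $-e_j$ and $\pm e_j^i-\gamma_ie_j$. So $\mu\in Q$ means that $\langle\mu,\cdot\rangle\le0$ on $O$. Moreover,
\[
\langle\mu,\Phi(z)\rangle=g_*(x,y,\mu)+h(\mu)^\top z,
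\]
so the conditions $h(\mu)=0$ and $g_*(x,y,\mu)\ge0$ mean that $\langle\mu,\cdot\rangle\ge0$ on $\Phi(\R^n)$.

A unit vector with both properties exists if and only if $O\cap\Phi(\R^n)=\emptyset$. Indeed, if the sets are disjoint, Lemma~\ref{sep} provides one, because a finite supremum of a linear form over a cone is $0$. Conversely, a nonzero linear form that is nonpositive on the open set $O$ is negative there.

By \eqref{worst}, $O\cap\Phi(\R^n)=\emptyset$ says that no strictly feasible $z$ has $d_0^\top z<d_0^\top y$. This is equivalent to $y\in Y(x)$: a feasible $z$ with $d_0^\top z<d_0^\top y$ keeps this inequality, and becomes strictly feasible, when it is moved slightly towards a strictly feasible point. \hfill$\Box$

\begin{Example}{\bf (The role of strict feasibility)}
If no point is strictly feasible at $x$, then $O\cap\Phi(\R^n)=\emptyset$ for every $y$, so every $y$ has a multiplier. This explains \cite[Example~3.6]{CJ}, where the follower maximizes $z$ subject to $(1+u)z\le0$ for all $u\in[-1,1]$. There $Y(x)=\{0\}$, yet $\mu=(0,1,-1)/\sqrt2$ is a multiplier for every $y\le0$.
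\end{Example}

\section{Robust Global Solutions \& Sums of Squares}

We begin with the algebra needed for the main theorem. Let $\R[w]$ be the ring of real polynomials in $w=(w_1,\ldots,w_\nu)$, and let $\Sigma^2[w]$ be its set of sums of squares. A {\it quadratic module} is a set $M\subset\R[w]$ that contains $1$ and is closed under addition and under multiplication by squares. The smallest one containing $p_1,\ldots,p_k$ is
\[
\mathbf M(p_1,\ldots,p_k):=\Sigma^2[w]+p_1\Sigma^2[w]+\cdots+p_k\Sigma^2[w].
\]
We call $M$ {\it proper} if $-1\notin M$, that is, if $M$ contains no negative constant. We call $M$ {\it archimedean} if for every $p\in\R[w]$ there is a real $N>0$ with $N-p\in M$.

\begin{Lemma}\label{KS}{\rm (Krivine \cite{Kri}, Stengle \cite{Ste}; see \cite[Theorem~2.2.1]{Mar})}
Let $p,\eta\in\R[w]$. If $p>0$ on $\{\eta\ge0\}$, then $\theta p=1+\theta'$ for some $\theta,\theta'\in\mathbf M(\eta)$.
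\end{Lemma}

This result is used only in the next lemma. That lemma is known, and our proof condenses the one in \cite{BW}.

\begin{Lemma}\label{arch}{\bf (Bounding the variables)}
If a quadratic module $M$ contains a polynomial $\eta$ for which $\{\eta\ge0\}$ is bounded, then $M$ is archimedean.
\end{Lemma}

\noindent{\bf Proof.} [{\bf The module of a ball}] Let $\rho:=\|w\|^2$, $C>0$ and $B:=\mathbf M(C-\rho)$. The polynomials $p$ with $N-p^2\in B$ for some $N>0$ include the constants and the coordinates. They are closed under sums and products, since
\begin{align*}
2(N+N')-(a+b)^2&=2(N-a^2)+2(N'-b^2)+(a-b)^2,\\
NN'-(ab)^2&=N'(N-a^2)+a^2(N'-b^2).
\end{align*}
So every $p$ has this property, and $N+\frac14-p=(N-p^2)+(p-\frac12)^2\in B$. Thus $B$ is archimedean.

\smallskip
\noindent[{\bf Finding a ball in $M$}] Take $C$ with $C-\rho>0$ on $\{\eta\ge0\}$. Lemma~\ref{KS} gives $\theta,\theta'\in M$ with $\tau:=1+\theta'=\theta(C-\rho)$. Both $\tau$ and $\tau(C-\rho)=\theta(C-\rho)^2$ lie in $M$, so $\tau B\subset M$. Choose $N>0$ with $N-\tau\in B$. Then
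\[
\Big(\frac{N+C}2\Big)^2-\rho=\tau(C-\rho)+\tau(N-\tau)+\theta'\rho+\Big(\tau-\frac{N+C}2\Big)^2\in M.
\]
Hence $M$ contains the module of a ball, and so it is archimedean. \hfill$\Box$

\medskip
For a quadratic module $M$ and a polynomial $p$, put
\[
p_M:=\sup\{t\in\R\mid p-t\in M\}.
\]
Since $M$ contains the nonnegative constants, $p-t\in M$ for every $t<p_M$. The following lemma is the key step. It is an algebraic analogue of the fact that the greatest lower bound of a self-adjoint operator belongs to its spectrum.

\begin{Lemma}\label{slice}{\bf (Adding one equation)}
Let $M$ be a proper archimedean quadratic module and let $p\in\R[w]$. Then $p_M$ is finite, and $M+(p-p_M)\R[w]$ is again a proper archimedean quadratic module.
\end{Lemma}

\noindent{\bf Proof.} Choose $C$ with $C\pm p\in M$. If $p-t\in M$, then $C-t\in M$, so $t\le C$. Hence $-C\le p_M\le C$.

Put $a:=p-p_M$. The set $M+a\R[w]$ is a quadratic module containing $M$, so it is archimedean. Suppose it contains $-1$. Then $ab-1\in M$ for some $b\in\R[w]$. Choose $N>0$ with $N-ab^2\in M$, then $N'>0$ with $N'-(N-b)^2\in M$, and put $\delta:=N/(2N')$. Since $a+\delta\in M$, all four terms on the right of the identity
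\begin{equation}\label{key}
N^2a-\frac N2=(N-b)^2(a+\delta)+2N(ab-1)+(N-ab^2)+\delta\big(N'-(N-b)^2\big)
\end{equation}
lie in $M$. Dividing by $N^2$ gives $p-p_M-\frac1{2N}\in M$, contrary to the definition of $p_M$. \hfill$\Box$

\begin{Proposition}\label{attain}{\bf (The best certified bound is attained)}
Let $M$ be a proper archimedean quadratic module, and let $K$ be the set of points of $\R^\nu$ at which all elements of $M$ are nonnegative. Then every $p\in\R[w]$ attains its minimum on $K$, and this minimum is $p_M$.
\end{Proposition}

\noindent{\bf Proof.} The definition of $p_M$ gives $p\ge p_M$ on $K$. Apply Lemma~\ref{slice} to $p,w_1,\ldots,w_\nu$ in turn, each time with the module produced by the previous step. This gives a point $w^*\in\R^\nu$ for which
\[
M':=M+(p-p_M)\R[w]+\sum_{k=1}^\nu(w_k-w_k^*)\R[w]
\]
is proper. For any $g\in M'$, the polynomial $g(w^*)-g$ vanishes at $w^*$, so it lies in the ideal generated by the $w_k-w_k^*$. Hence the constant $g(w^*)$ lies in $M'$ and is nonnegative. Taking $g\in M$ shows that $w^*\in K$, and taking $g=\pm(p-p_M)$ shows that $p(w^*)=p_M$. \hfill$\Box$

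\medskip
We return to the bilevel program, with the terminology of \cite{CJ}.

\begin{Definition}
(i) A {\it robust feasible point} is a feasible point of \eqref{RP}, and a {\it global robust solution} is a global minimizer of \eqref{RP}.\\
(ii) The {\it lower-level Slater condition} (LSC) holds if, for every $x\in\R^m$, some point is strictly feasible at $x$.\\
(iii) The polynomial $f$ is {\it coercive} if $f(x,y)\to+\infty$ as $\|(x,y)\|\to\infty$.
\end{Definition}

The certificate uses the same polynomials in $(x,y,\mu)$ as \cite[Theorem~3.4]{CJ}. Put $L:=l2^{m+n+1}+q(2^s+s+1)+2$, and let $g_1,\ldots,g_L$ be the following:
\begin{itemize}
\item[(a)] $\tilde c-\tilde a^\top x-\tilde b^\top y$, for each of the $2^{m+n+1}$ corners $(\tilde a,\tilde b,\tilde c)$ of each box $\widetilde U_i$, with repetitions if the box is degenerate;
\item[(b)] $-r_j(x,y)-\sum_{i=1}^su^ir_j^i(y)$, for each $j$ and each of the $2^s$ corners $u$ of $V$;
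\item[(c)] $\mu_0,\mu_1,\ldots,\mu_q$;
\item[(d)] $g_*(x,y,\mu)$;
\item[(e)] $(\gamma_i\mu_j)^2-(\mu_j^i)^2$, for $j=1,\ldots,q$ and $i=1,\ldots,s$.
\end{itemize}
Let $h_1,\ldots,h_n$ be the components of $h(\mu)$, and let $h_{n+1}:=1-\|\mu\|^2$.

\begin{Theorem}\label{main}{\bf (Sum of squares characterization \cite[Theorem~3.4]{CJ})}
Assume that $f$ is coercive and that {\rm(LSC)} holds. Fix a robust feasible point $(\bar x,\bar y)$ and a real number $\kappa\ge f(\bar x,\bar y)$. The following are equivalent:

{\rm(i)} $(\bar x,\bar y)$ is a global robust solution;

{\rm(ii)} for every $\epsilon>0$ there are $\zeta,\sigma_0,\ldots,\sigma_L\in\Sigma^2[x,y,\mu]$ and $\xi_1,\ldots,\xi_{n+1}\in\R[x,y,\mu]$ such that
\begin{equation}\label{cert}
f-\sum_{i=1}^L\sigma_ig_i-\sum_{j=1}^{n+1}\xi_jh_j-\zeta(\kappa-f)-f(\bar x,\bar y)+\epsilon=\sigma_0.
\end{equation}
\end{Theorem}

\noindent{\bf Proof.} Consider the quadratic module
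\begin{equation}\label{M}
M:=\mathbf M(g_1,\ldots,g_L,\kappa-f)+\sum_{j=1}^{n+1}h_j\R[x,y,\mu].
\end{equation}
The set $K$ of Proposition~\ref{attain} is given by $g_i\ge0$ for all $i$, $h_j=0$ for all $j$, and $f\le\kappa$.

\smallskip
\noindent[{\bf Projecting $K$}] An affine function is nonnegative on a box exactly when it is nonnegative at the corners. So the inequalities from (a) are the upper level constraints, and those from (b) say that $y$ is feasible at $x$. Those from (c) and (e), together with $h_{n+1}=0$, say that $\mu$ is a unit vector in $Q$. By Theorem~\ref{LL}, the projection of $K$ to the $(x,y)$-space is therefore the set of robust feasible points with $f\le\kappa$. This set contains $(\bar x,\bar y)$, so $K\ne\emptyset$ and $M$ is proper.

\smallskip
\noindent[{\bf Identifying the optimal value}] The module $M$ contains
\[
\eta:=(\kappa-f)+h_{n+1}=\kappa+1-f(x,y)-\|\mu\|^2.
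\]
As $f$ is coercive, and hence bounded below, $\{\eta\ge0\}$ is bounded. So $M$ is archimedean by Lemma~\ref{arch}, and Proposition~\ref{attain} gives
\begin{equation}\label{value}
f_M=\min_Kf=\min\{f(x,y)\mid(x,y)\text{ is robust feasible}\}.
\end{equation}
The second equality holds because points with $f>\kappa\ge f(\bar x,\bar y)$ do not affect the minimum.

Statement (ii) says that $f-t\in M$ for all $t<f(\bar x,\bar y)$, that is, $f(\bar x,\bar y)\le f_M$. By \eqref{value}, this is statement (i). \hfill$\Box$

\begin{Remark}
Lemma~\ref{KS} is needed only because coercivity is assumed without a certificate. If $f+C-\delta\|(x,y)\|^2$ is a sum of squares for some $C,\delta>0$, then $M$ contains $1+(\kappa+C)/\delta-\|(x,y,\mu)\|^2$. The first step of Lemma~\ref{arch} then suffices, and the separation theorem is the only result quoted.
\end{Remark}

\section{Optimal Values by Semidefinite Relaxations}

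Equation \eqref{value} also settles the convergence of the Lasserre-type relaxations \cite{Las} used in \cite{CJ}. Fix a robust feasible point $(\bar x,\bar y)$ and $\kappa\ge f(\bar x,\bar y)$. For $k\in\N$, consider
\begin{equation}\label{Dk}\tag{$D_k$}
\sup\Big\{t\in\R\;\Big|\;f-t=\sigma_0+\sum_{i=1}^L\sigma_ig_i+\sum_{j=1}^{n+1}\xi_jh_j+\zeta(\kappa-f)\Big\},
\end{equation}
where $\zeta,\sigma_0,\sigma_i\in\Sigma^2[x,y,\mu]$, $\xi_j\in\R[x,y,\mu]$, and each of $\sigma_0$, $\sigma_ig_i$, $\xi_jh_j$ and $\zeta f$ has degree at most $k$. This is a semidefinite program. We write $\val(\cdot)$ for optimal values, with $\sup\emptyset=-\infty$.

\begin{Theorem}\label{sdp}{\bf (Convergence of the relaxations \cite[Theorem~4.1]{CJ})}
If $f$ is coercive and {\rm(LSC)} holds, then a global robust solution exists, $\val(D_k)\le\val({\rm RP})$ for every $k$, and $\val(D_k)\to\val({\rm RP})$ as $k\to\infty$.
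\end{Theorem}

\noindent{\bf Proof.} The sets of values $t$ admissible in \eqref{Dk} increase with $k$, and their union is $\{t\mid f-t\in M\}$, with $M$ as in \eqref{M}. So $\val(D_k)$ is nondecreasing with limit $f_M$. By \eqref{value}, $f_M=\val({\rm RP})$ and this value is attained. \hfill$\Box$

\section{Appendix: Certificates under Ball Uncertainty}

The proof adapts to balls with only a change of cones and generators. Let $V$ in \eqref{lower} be the closed unit ball of $\R^s$. Replace the upper level constraints of \eqref{RP} by
\[
\alpha_i^0(x,y)+\sum_{k=1}^{\tilde s}u^k\alpha_i^k(x,y)\le0,\quad\forall u\in\R^{\tilde s}\text{ with }\|u\|\le1,\ i=1,\ldots,l,
\]
where the $\alpha_i^k$ are affine. Keep $h_1,\ldots,h_{n+1}$ and the polynomials (c) and (d). Replace (a), (b) and (e) by the following, and let $L$ be the length of the new list:
\begin{itemize}
\item[(a$'$)] $-\alpha_i^0$ and $(\alpha_i^0)^2-\sum_{k=1}^{\tilde s}(\alpha_i^k)^2$, for $i=1,\ldots,l$;
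\item[(b$'$)] $-r_j(x,y)$ and $r_j(x,y)^2-\sum_{i=1}^sr_j^i(y)^2$, for $j=1,\ldots,q$;
\item[(e$'$)] $\mu_j^2-\sum_{i=1}^s(\mu_j^i)^2$, for $j=1,\ldots,q$.
\end{itemize}

\begin{Theorem}{\bf (Ball uncertainty)}
With these changes, Theorems~\ref{main} and~\ref{sdp} remain true.
\end{Theorem}

\noindent{\bf Proof.} The maximum of $\langle u,v\rangle$ over $\|u\|\le1$ is $\|v\|$. Hence (a$'$) and (b$'$) describe the robust constraints of the two levels, and \eqref{worst} becomes $r_j(x,z)+\|(r_j^i(z))_i\|\le0$. In Section~2, take
\begin{align*}
O&:=\{v\mid v_0<0,\ v_j+\|(v_j^i)_i\|<0\ \text{ for all }j\},\\
Q&:=\{\mu\mid\mu_0\ge0,\ \|(\mu_j^i)_i\|\le\mu_j\ \text{ for all }j\}.
\end{align*}
The closure of $O$ is generated by $-e_0$ and the vectors $-e_j+\sum_iu^ie_j^i$ with $\|u\|\le1$. So $\mu\in Q$ again means that $\langle\mu,\cdot\rangle\le0$ on $O$, and the proof of Theorem~\ref{LL} applies. Since (c) and (e$'$) describe $Q$, the set $K$ again projects onto the robust feasible points with $f\le\kappa$. The rest of both proofs is unchanged. \hfill$\Box$

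\end{document}
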